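# Limit Laws for the Selection Probabilities of Top-Two Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Top-Two Thompson Sampling (TTTS) gives every arm a positive share of the samples in the long run. We ask whether the probability of selecting an arm in a given round converges to that share. For Gaussian bandits with at least three arms and distinct means, it does not: the selection probabilities converge in law to a non-degenerate limit, given by an explicit Markov chain. Our main result is that the limiting inverse selection probability has infinite mean for every arm except the best and the worst. We compute its tail exponent $\kappa_j\in(0,1)$ for any number of arms. Inverse-probability estimators of the mean of such an arm have error $n^{-\kappa_j/(1+\kappa_j)+o(1)}$, whereas they are asymptotically normal for the two extreme arms. We also show that plain inverse-probability weighting is inconsistent under T3C, and we give a smoothed T3C whose selection probabilities converge.

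## 1 Introduction

In best-arm identification, a learner samples $K$ unknown distributions, called arms, in order to find the one with the largest mean. A randomized sampling rule pulls arm $i$ in round $n$ with a probability $\psi_{n,i}$ that depends on the past. These *selection probabilities*, or propensities, are used again after the experiment, since the standard unbiased estimators of the means weight each reward by $1/\psi_{n,i}$.

TTTS (Russo, 2016) randomizes between a leader and a challenger, both drawn from the posterior. Building on Russo (2016) and Qin et al. (2017), Shang et al. (2020) proved for Gaussian bandits that $n^{-1}\sum_{t\le n}\psi_{t,i}$ converges to an optimal weight $\omega_i>0$. They also introduced T3C, which replaces the random challenger by an approximation of its most likely value.

This raises a simple question: **what does the law of the challenger look like when $n$ is large?** If it concentrated at its mode, TTTS and T3C would eventually make the same choices. If it converged to the normalized optimal weights, TTTS would eventually behave like a fixed randomized design. We show that neither happens.

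The analyses of top-two rules that we know of concern cumulative allocations and stopping times. This includes the general treatment of Jourdan et al. (2022), the information balance of Qin and You (2023) and the fluid dynamics of Bandyopadhyay et al. (2024). The same is true for the related exploration sampling rule (Kasy and Sautmann, 2021; Ariu et al., 2021). These works balance the evidence against the sub-optimal arms on the scale $n$, while $\psi_n$ is determined by differences of order one.

Selection probabilities have been studied for ordinary Thompson sampling. Kuang and Wager (2021) show that they can come arbitrarily close to $0$ and $1$ in a weak-signal limit. Closest to our question, the preprint arXiv:2612.47415 derives limit laws for $n\psi_{n,i}$ in Bernoulli bandits. There the sub-optimal arms receive a vanishing share of the samples, and their coordinates are asymptotically independent. Under TTTS they receive positive shares and remain coupled.

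On the estimation side, Sengupta et al. (2025) prove central limit theorems when the propensities are bounded below and either they, or the averages of their inverses, converge. The variance-stabilizing theorem of Hadad et al. (2021) assumes $\psi_{n,i}\ge Cn^{-a}$ with $a<1$. We will see that TTTS violates all of these conditions. For independent data, it is known that small propensities slow down weighted estimators (Khan and Tamer, 2010; Ma and Wang, 2020).

**Contributions.** (1) We identify the limit law of $\psi_n$ under TTTS. (2) We compute its lower-tail exponent for every intermediate arm, and its inverse moment for the worst arm. (3) We determine the convergence rate of inverse-probability estimators for every arm. (4) We show that weighting fails under T3C, and that a smoothed challenger repairs it.

**Outline.** Section 2 recalls the sampling rules and Section 3 defines the limiting objects. Section 4 analyzes the selection probabilities, and Section 5 treats estimation. Section 6 evaluates the formulas on an example.

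## 2 Top-Two Sampling Rules

### 2.1 Model and rules

**Gaussian model.** There are $K\ge3$ arms with laws $\mathcal N(\mu_i,1)$ and $\mu_1>\dots>\mu_K$. Any common known variance reduces to this case by scaling. Each arm is pulled once before round $1$. In round $n$ the learner pulls $I_n$ and observes $Y_n=\mu_{I_n}+\xi_n$.

Let $\mathcal F_n$ be generated by the arms and rewards up to round $n$, and set $\psi_{n,i}=\mathbb P[I_n=i\mid\mathcal F_{n-1}]$. Let $T_{n,i}$ and $\mu_{n,i}$ be the number of pulls and the empirical mean of arm $i$ before round $n$. With flat priors, the posterior is $\Pi_n=\bigotimes_i\mathcal N(\mu_{n,i},1/T_{n,i})$. We write $\Theta_i=\{\theta:\theta_i>\max_{k\ne i}\theta_k\}$ and $a_{n,i}=\Pi_n(\Theta_i)$.

**TTTS.** Fix $\beta\in(0,1)$. The leader is the best arm of a posterior sample, and it is pulled with probability $\beta$. Otherwise the posterior is resampled until another arm is best, and this challenger is pulled. Hence
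$$\psi_{n,i}=a_{n,i}\Big(\beta+(1-\beta)\sum_{k\ne i}\frac{a_{n,k}}{1-a_{n,k}}\Big).\tag{1}$$

**T3C.** The only change is that the challenger of a leader $i$ minimizes, over $k\neq i$, the transportation cost
$$W_n(i,k)=\frac{(\mu_{n,i}-\mu_{n,k})_+^2}{2(1/T_{n,i}+1/T_{n,k})}.$$

### 2.2 The optimal allocation

Let $\mathcal S=\{2,\dots,K\}$ and $\Delta_k=\mu_1-\mu_k$. The $\beta$-optimal allocation is the unique positive probability vector $\omega$ with $\omega_1=\beta$ such that
$$\Gamma=\frac{\Delta_k^2}{2(1/\beta+1/\omega_k)}$$
does not depend on $k\in\mathcal S$. We use one result from the bandit literature. By Theorem 3 of Shang et al. (2020), under TTTS and under T3C,
$$T_{n,i}/n\to\omega_i\quad\text{almost surely, for all } i.\tag{2}$$
In particular $\mu_{n,i}\to\mu_i$ almost surely.

**Useful notation.** For $k\in\mathcal S$ set
$$u_k=\frac{\omega_k\Delta_k}{\beta+\omega_k},\qquad v_k=\frac{\beta\Delta_k}{\beta+\omega_k}.$$
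The cheapest way to make arm $k$ optimal lowers $\mu_1$ by $u_k$ and raises $\mu_k$ by $v_k$. Direct computation gives
$$\beta u_k^2+\omega_kv_k^2=2\Gamma=\beta u_k\Delta_k,\qquad\text{so}\qquad u_2>\dots>u_K>0.\tag{3}$$
The letters $c,C$ denote positive constants that may change from line to line.

## 3 Two Limiting Objects

Let $H=\mathbb R^{\mathcal S}/\mathbb R\mathbf 1$ be the space of log-weights on the sub-optimal arms. For $x\in H$ and $k\in\mathcal S$ put
$$q_k(x)=\frac{e^{x_k}}{\sum_{l\in\mathcal S}e^{x_l}},\qquad \pi_k(x)=(1-\beta)q_k(x),\qquad\pi_1(x)=\beta.$$
We equip $H$ with the inner product $\langle x,y\rangle=\sum_kx_ky_k/v_k^2$, computed on representatives satisfying $\sum_kx_k/v_k^2=0$.

**Definition 1 (challenger chain).** From $x\in H$, draw $I\sim\pi(x)$ and an independent $\xi\sim\mathcal N(0,1)$, and move to $x+D(I,\xi)$, where
$$D(1,\xi)_k=-u_k\xi-u_k^2/2,\qquad D(i,\xi)_k=\mathbb 1\{k=i\}\,(v_i\xi-v_i^2/2)\quad(i\in\mathcal S).$$
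We denote the transition kernel by $\mathsf P$.

This chain is Bayes' rule over the $K-1$ cheapest alternatives to $\mu$, applied to data generated by $\mu$. Berk (1966) observed that a posterior over equally wrong hypotheses need not converge. Here the sampling rule adds a restoring force, because it tends to test the currently most plausible alternative.

Fix $j\in\mathcal S$ and let $\mathcal S_j=\mathcal S\setminus\{j\}$. For $\alpha\in[0,\infty)^{\mathcal S_j}$ write $|\alpha|=\sum_k\alpha_k$ and
$$V_\alpha=\prod_{k\in\mathcal S_j}(q_k/q_j)^{\alpha_k}.$$
A Gaussian integral gives $\mathbb E V_\alpha(x+D(i,\xi))=m_i(\alpha)V_\alpha(x)$, where
$$\begin{aligned}
m_1(\alpha)&=\exp\Big\{\tfrac12\Big(\sum_k\alpha_k(u_j-u_k)\Big)^2+\tfrac12\sum_k\alpha_k(u_j^2-u_k^2)\Big\},\\
m_k(\alpha)&=\exp\{-\alpha_k(1-\alpha_k)v_k^2/2\}\qquad(k\in\mathcal S_j),\\
m_j(\alpha)&=\exp\{|\alpha|(1+|\alpha|)v_j^2/2\}.
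\end{aligned}$$
With $G_k=\beta m_1+(1-\beta)m_k$, this yields
$$\mathsf PV_\alpha=V_\alpha\sum_{k\in\mathcal S}q_k\,G_k(\alpha).\tag{4}$$

**Definition 2 (tail exponent).** For $2\le j\le K-1$,
$$\kappa_j=\inf\{|\alpha|:\ G_k(\alpha)>1\text{ for all }k\in\mathcal S_j\}.$$

For three arms, $\kappa_2$ is the positive root of
$$\beta e^{[\kappa^2(u_2-u_3)^2+\kappa(u_2^2-u_3^2)]/2}+(1-\beta)e^{-\kappa(1-\kappa)v_3^2/2}=1.\tag{5}$$
Equations of this type govern the tails of random linear recursions (Kesten, 1973; Goldie, 1991). With more arms, the growth of $V_\alpha$ depends on which other arm is the challenger, so Definition 2 involves a system of inequalities.

The special role of the worst arm can be seen at a unit vector $e_l$:
$$G_k(e_l)=1-\beta+\beta e^{u_j(u_j-u_l)}\qquad\text{for all }k,l\in\mathcal S_j.\tag{6}$$
By (3), while arm $j$ is neglected, the odds $q_l/q_j$ grow in expectation exactly when arm $l$ is worse than arm $j$.

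## 4 Analysis of the Selection Probabilities

**Theorem 1.** *The challenger chain has a unique invariant law $\nu$, and $\nu$ has full support. Let $\psi_\infty=\pi(X_\infty)$ with $X_\infty\sim\nu$. Then $\mathbb E\psi_\infty=\omega$. Under TTTS, $\psi_n$ converges in law to $\psi_\infty$, and for every continuous $g:[0,1]^K\to\mathbb R$,*
$$\frac1n\sum_{t\le n}g(\psi_t)\to\mathbb Eg(\psi_\infty)\quad\text{in probability.}$$

In particular, almost surely, every probability vector on $\mathcal S$ is a limit point of the law of the challenger.

**Theorem 2.**

*(a) For $2\le j\le K-1$ we have $0<\kappa_j<1$ and*
$$\mathbb P[\psi_{\infty,j}\le z]=z^{\kappa_j+o(1)}\qquad(z\downarrow0).$$
*Hence $\mathbb E[1/\psi_{\infty,j}]=\infty$. Moreover, under TTTS,*
$$\frac{\log\min_{t\le n}\psi_{t,j}}{\log n}\to-\frac1{\kappa_j}\quad\text{in probability.}$$

*(b) For the worst arm,*
$$\mathbb E\Big[\frac1{\psi_{\infty,K}}\Big]=\frac1{1-\beta}\Big(1+\frac{e^{v_K^2}-1}{\beta}\sum_{l=2}^{K-1}\frac{\omega_l}{1-e^{-u_K(u_l-u_K)}}\Big)<\infty.\tag{7}$$

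Thus an intermediate arm receives a positive fraction of the pulls, yet its selection probability falls below $1/n$ infinitely often.

The proofs have three parts. The **first step** shows that TTTS is eventually a small perturbation of the challenger chain. The **second step** proves that all such perturbations are recurrent. The **last step** bounds their excursions from above and below.

### 4.1 Core ingredients

An *$\varepsilon$-perturbation* is a process $(X_n,I_n,\xi_n)_{n\ge N}$, adapted to some filtration $(\mathcal F_n)$, with the following properties:

- $X_n\in H$ is $\mathcal F_{n-1}$-measurable, and $X_N$ is bounded.
- $\xi_n\sim\mathcal N(0,1)$ is independent of $(\mathcal F_{n-1},I_n)$.
- With $\psi_{n,i}=\mathbb P[I_n=i\mid\mathcal F_{n-1}]$,
$$e^{-\varepsilon}\le\frac{\psi_{n,i}}{\pi_i(X_n)}\le e^{\varepsilon},\qquad\|X_{n+1}-X_n-D(I_n,\xi_n)\|\le\varepsilon(1+\xi_n^2).\tag{8}$$

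The challenger chain started at a fixed point is a $0$-perturbation. For a bandit trajectory we define
$$X_n=(-W_{n,k})_{k\in\mathcal S},\qquad W_{n,k}=\frac{(\mu_{n,1}-\mu_{n,k})^2}{2(1/T_{n,1}+1/T_{n,k})}.$$

**Lemma 1.** *TTTS satisfies (8) with $\varepsilon$ replaced by a predictable sequence $\varepsilon_n$ that tends to $0$ almost surely. For all $\varepsilon,\eta>0$, there is an $\varepsilon$-perturbation whose sequence $(X_n,I_n,\xi_n,\psi_n)_{n\ge N}$ equals that of TTTS with probability at least $1-\eta$.*

Since $\eta$ is arbitrary, tightness, almost sure statements and statements holding with probability tending to one all transfer from perturbations to TTTS.

**Lemma 2.** *For $\varepsilon$ small enough and every $\varepsilon$-perturbation, $(X_n)$ is tight, and for all $j$, $n\geq N$ and $m\ge1$,*
$$\mathbb P[I_t\ne j\text{ for all }n\le t<n+m]\le Ce^{-cm}.$$
*The challenger chain has a unique invariant law $\nu$. It has full support, and $\mathsf P^m(x,\cdot)\to\nu$ in total variation, uniformly on compact sets.*

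Both lemmas are proved in Appendix B. We also need a robust form of (4). Since $V_\alpha$ is the exponential of a linear form, (8) and dominated convergence give, for fixed $\alpha$,
$$\mathbb E[V_\alpha(X_{n+1})\mid\mathcal F_{n-1}]=(1+o(1))\,\mathsf PV_\alpha(X_n)\qquad(\varepsilon\to0).\tag{9}$$
The error is uniform over times, states and $\varepsilon$-perturbations.

### 4.2 Proof of Theorem 1

If $f:H\to\mathbb R$ is bounded and Lipschitz, so is $\mathsf Pf$. By Lemma 1,
$$\mathbb E[f(X_{n+1})\mid\mathcal F_{n-1}]-\mathsf Pf(X_n)\to0\quad\text{a.s.}$$
Apply this to $f,\mathsf Pf,\dots,\mathsf P^{m-1}f$. Bounded convergence and the strong law for bounded martingale differences give, for each fixed $m$,
$$\mathbb Ef(X_{n+m})-\mathbb E\,\mathsf P^mf(X_n)\to0,\qquad\frac1n\sum_{t\le n}(f-\mathsf P^mf)(X_t)\to0\ \text{ a.s.}$$
By Lemmas 1 and 2, $\sup_n\mathbb E|\mathsf P^mf(X_n)-\nu f|\to0$ as $m\to\infty$. Hence $X_n$ converges in law to $\nu$, and $n^{-1}\sum_{t\le n}f(X_t)\to\nu f$ in probability.

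The claims about $\psi_n$ follow, because $\psi_n-\pi(X_n)\to0$ and $g\circ\pi$ is a uniform limit of bounded Lipschitz functions. Finally, $\mathbb ET_{n+1,i}=1+\sum_{t\le n}\mathbb E\psi_{t,i}$, so (2) gives $\mathbb E\psi_\infty=\omega$. ∎

### 4.3 Proof of Theorem 2

Just above degree $\kappa_j$, a single monomial $V_\alpha$ grows whichever arm is the challenger. Below that degree, we find for each set of possible challengers a monomial that contracts under all of them.

We use the lemma of Knaster, Kuratowski and Mazurkiewicz (KKM). It concerns closed sets $F_k$ indexed by the vertices of a simplex. If every point lies in some $F_k$ with $k$ in the support of that point, then the sets have a common point.

**Lemma 3.** *Let $2\le j\le K-1$. Then $0<\kappa_j<1$. For every $\kappa\in(0,\kappa_j)$ and every nonempty $A\subseteq\mathcal S_j$, there is $\alpha^A$ with support exactly $A$ such that*
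$$|\alpha^A|=\kappa\qquad\text{and}\qquad G_k(\alpha^A)<1\ \text{ for all }k\in A.$$

*Proof.* Write $G=\min_{k\in\mathcal S_j}G_k$. By (3) and (6), $G(e_K)>1$. By continuity, $\kappa_j<1$.

Expanding at $\alpha=0$ and using (3), the linear terms cancel in
$$\sum_{k\in\mathcal S}\frac{\omega_k}{1-\beta}G_k(\alpha)=\beta m_1(\alpha)+\sum_{k\in\mathcal S}\omega_km_k(\alpha)=1+O(|\alpha|^2).$$
For $|\alpha|\le1$ we have $G_j\ge G+(1-\beta)|\alpha|v_j^2/2$. Therefore $G(\alpha)\le1-\omega_j|\alpha|v_j^2/2+O(|\alpha|^2)$, which gives $\kappa_j>0$.

For $0<|\alpha|<1$ and $k\in\mathcal S_j$, we have $m_k(\alpha)<1$ on the support of $\alpha$ and $m_k(\alpha)=1$ off it. The minimum defining $G(\alpha)$ is thus attained on the support.

Let $|\alpha|=\kappa$, and pick $t>1$ with $t\kappa<\kappa_j$. Then $G_k(t\alpha)\le1$ for some $k$ in the support. The function $s\mapsto G_k(s\alpha)$ is strictly convex and equals $1$ at $0$, so $G_k(\alpha)<1$. By compactness, $r=\max_{|\alpha|=\kappa}G(\alpha)<1$.

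Apply the KKM lemma to the sets $F_k=\{G_k\le r\}$, $k\in A$, on the face of $\{|\alpha|=\kappa\}$ spanned by $A$. Moving the common point slightly into the relative interior of that face gives $\alpha^A$. ∎

We now combine these monomials into one Lyapunov function.

**Lemma 4.** *Let either $2\le j\le K-1$ and $\kappa\in(0,\kappa_j)$, or $j=K$ and $\kappa>1$ close enough to $1$. For $\varepsilon$ small enough, every $\varepsilon$-perturbation satisfies $\sup_n\mathbb E[\psi_{n,j}^{-\kappa}]<\infty$.*

*Proof.* It suffices to find a positive linear combination $V$ of monomials and a number $\rho<1$ with
$$\mathsf PV\le\rho V+C\qquad\text{and}\qquad q_j^{-\kappa}\le C(1+V).$$
Indeed, by (9) the drift inequality persists for small $\varepsilon$, with a slightly larger $\rho$. It then bounds $\sup_n\mathbb EV(X_n)$.

**Case $j<K$.** Write $V_A=V_{\alpha^A}=q_j^{-\kappa}R_A$, where $R_A=\prod_{k\in A}q_k^{\alpha_k^A}\le1$. By (4) and Lemma 3, there are $r<1$ and $B<\infty$ such that for all $A$,
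$$\mathsf PV_A\le V_A\Big(r+Bq_j+B\sum_{k\in\mathcal S_j\setminus A}q_k\Big).$$

Fix $\eta>0$ and set $h_1=1$. We choose $h_2,h_3,\dots$ successively so that, for all $A$ and all $k\in\mathcal S_j\setminus A$,
$$h_{|A|}R_A\,q_k\le\eta\big(h_{|A|}R_A+1+h_{|A|+1}R_{A\cup\{k\}}\big).\tag{10}$$
This holds automatically where $q_k\le\eta$ or $h_{|A|}R_A\le\eta$. Elsewhere, all $q_l$ with $l\in A\cup\{k\}$ are bounded below in terms of $\eta$ and $h_{|A|}$, because every exponent in $R_A$ is positive. So $R_{A\cup\{k\}}$ is bounded below there, and (10) holds for $h_{|A|+1}$ large.

Let $V=\sum_Ah_{|A|}V_A$. Since $\kappa<1$,
$$q_j^{-\kappa}=\Big(1+\sum_{k\in\mathcal S_j}q_k/q_j\Big)^\kappa\le1+V\qquad\text{and}\qquad V_A\,q_j\le1.$$
Multiplying (10) by $q_j^{-\kappa}$ gives $h_{|A|}V_Aq_k\le\eta(3V+1)$. Thus
$$\mathsf PV\le rV+2^KKB\eta(3V+1)+B\sum_Ah_{|A|}.$$
The constants $r$ and $B$ do not depend on $\eta$, so a small $\eta$ gives the claim.

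**Case $j=K$.** By (3), (6) and continuity, there are $\kappa>1$ and $r<1$ with $G_k(\kappa e_l)\le r$ for all $k,l\in\mathcal S_K$. Take $V=\sum_lV_{\kappa e_l}$. Then $q_K^{-\kappa}\le K^\kappa(1+V)$ and $\mathsf PV\le(r+Bq_K)V$ for some $B$. This is a contraction where $q_K\le(1-r)/(2B)$, and $V$ is bounded elsewhere. ∎

The next two lemmas give the matching lower bound. They are proved in Appendix C.

**Lemma 5.** *Let $2\le j\le K-1$ and $\kappa\in(\kappa_j,1)$. There is $L$ such that the following holds for $\varepsilon$ small enough, every $R$, and all $y\ge y_0(R)$. For every $\varepsilon$-perturbation, on the event $\{\|X_n\|\le R\}$,*
$$\begin{aligned}
\mathbb P[\exists t\in[n,n+Ly]:\psi_{t,j}\le e^{-y}\mid\mathcal F_{n-1}]&\ge e^{-\kappa y},\\
\mathbb P[\exists t\in[n,n+Ly]:\psi_{t,j}\le e^{-y},\ I_t=j\mid\mathcal F_{n-1}]&\ge e^{-(1+\kappa)y}.
\end{aligned}$$

**Lemma 6.** *Let $2\le j\le K-1$ and $0<\gamma<1/\kappa_j$. Under TTTS, with probability tending to one, some $t\in[n/3,2n/3]$ has $\psi_{t,j}\le n^{-\gamma}$. If $\gamma<1/(1+\kappa_j)$, one may also require $I_t=j$.*

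**Proof of (a).** Apply Lemma 4 to the challenger chain and let $n\to\infty$. Fatou's lemma gives $\mathbb E\psi_{\infty,j}^{-\kappa}<\infty$ for $\kappa<\kappa_j$, and Markov's inequality gives the upper tail bound.

For $\kappa\in(\kappa_j,1)$, start the chain from $\nu$ and choose $R$ with $\nu(\|x\|\le R)\ge1/2$. Lemma 5, stationarity and a union bound give
$$(Ly+1)\,\mathbb P[\psi_{\infty,j}\le e^{-y}]\ge\tfrac12e^{-\kappa y}$$
for large $y$. This is the lower tail bound.

Lemma 6 bounds $\min_{t\le n}\psi_{t,j}$ from above. Conversely, let $\gamma>1/\kappa_j$ and pick $\kappa\in(1/\gamma,\kappa_j)$. For a perturbation, Lemma 4 gives
$$\mathbb P\Big[\min_{N\le t\le n}\psi_{t,j}\le n^{-\gamma}\Big]\le Cn^{1-\gamma\kappa}\to0.$$
Lemma 1 transfers this to TTTS, whose first $N$ selection probabilities are positive.

**Proof of (b).** Take $j=K$. By Lemma 4 and Fatou's lemma, $V_{e_l}=q_l/q_K$ is $\nu$-integrable. By (4) and (6),
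$$\mathsf PV_{e_l}=\big(1-\beta+\beta e^{-u_K(u_l-u_K)}\big)V_{e_l}+(e^{v_K^2}-1)\,\pi_l.$$
Integrating against $\nu$ and using $\nu\pi_l=\omega_l$, we obtain
$$\nu V_{e_l}=\frac{\omega_l(e^{v_K^2}-1)}{\beta(1-e^{-u_K(u_l-u_K)})}.$$
Since $1/q_K=1+\sum_lV_{e_l}$, this gives (7). ∎

## 5 Inverse-Probability Estimation

For an arm $i$, consider
$$\widehat\mu_{n,i}=\frac1n\sum_{t\le n}\Big(b_t+\frac{\mathbb 1\{I_t=i\}}{\psi_{t,i}}(Y_t-b_t)\Big).$$
The choice $b_t=0$ gives inverse-probability weighting (IPW), and $b_t=\mu_{t,i}$ gives its augmented version (AIPW). Both are unbiased for every $n$, under any rule with positive selection probabilities. Let $b=\lim b_t$, which is $0$ for IPW and $\mu_i$ for AIPW.

**Theorem 3.** *Under TTTS, both estimators satisfy the following.*

*(a) For $i\in\{1,K\}$, with $s_1^2=1/\beta$ and $s_K^2$ given by (7),*
$$\sqrt n\,(\widehat\mu_{n,i}-\mu_i)\Rightarrow\mathcal N\big(0,\ s_i^2+(s_i^2-1)(\mu_i-b)^2\big).$$

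*(b) For $2\le j\le K-1$,*
$$\frac{\log|\widehat\mu_{n,j}-\mu_j|}{\log n}\to-\frac{\kappa_j}{1+\kappa_j}>-\frac12\quad\text{in probability.}$$

The proof is in Appendix D. The slow rate comes from the weights alone: by (2), the empirical mean of every arm is asymptotically normal with variance $1/(n\omega_i)$.

Under T3C, the selection probabilities are positive but are often exponentially small. The IPW estimator remains unbiased and converges to the wrong value.

**Proposition 1.** *Under T3C, for every $j\in\mathcal S$, the IPW estimator converges almost surely to $\mu_j\,\omega_j/(1-\beta)$. It is therefore inconsistent unless $\mu_j=0$.*

Both problems disappear if the challenger reacts more slowly to the transportation costs. Define *smoothed T3C* by drawing the challenger $k$ of a leader $i$ with probability proportional to $\exp\{-n^{-2/3}W_n(i,k)\}$. Like T3C, this takes $O(K)$ operations per round.

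**Proposition 2.** *Under smoothed T3C, almost surely, $\psi_n\to\omega$ and $-n^{-1}\log(1-a_{n,1})\to\Gamma$. For every arm, the AIPW estimator satisfies $\sqrt n(\widehat\mu_{n,i}-\mu_i)\Rightarrow\mathcal N(0,1/\omega_i)$.*

The smoothed rule is thus Bayesian $\beta$-optimal in the sense of Shang et al. (2020). We make no claim about its expected stopping time. Both propositions are proved in Appendix E.

## 6 Numerical Illustrations

We evaluate (5) and (7) for $\beta=1/2$ and $\mu=(0,-\Delta,-2\Delta)$. No simulation is involved. For every $\Delta$, the allocation is $\omega\approx(0.5,\,0.434,\,0.066)$.

| $\Delta$ | $\to0$ | $1$ | $2$ | $4$ |
|---|---|---|---|---|
| Tail exponent $\kappa_2$ | 0.93 | 0.92 | 0.89 | 0.46 |
| Error exponent $\kappa_2/(1+\kappa_2)$ | 0.48 | 0.48 | 0.47 | 0.32 |

The loss in rate is mild for small gaps and severe for large ones, although arm $2$ always receives about $43\%$ of the pulls. For the worst arm, the asymptotic variance of AIPW is about $102$ as $\Delta\to0$ and about $720$ at $\Delta=1$, against $15.2$ for the empirical mean.

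In general, taking $\alpha$ proportional to $e_K$ in Definition 2 gives
$$\kappa_j\le\frac{2\log(1/\beta)}{u_j^2-u_K^2}.$$
Scaling up the means of any instance therefore makes the error exponent arbitrarily small.

## 7 Conclusion

The challenger law of TTTS neither concentrates at its mode nor converges to the optimal weights. Its fluctuations have an explicit limiting description. They make the IPW and AIPW estimators converge more slowly than $n^{-1/2}$ for all arms except the best and the worst.

Our tail estimates are exact at the level of exponents. We expect the estimators for intermediate arms to have $(1+\kappa_j)$-stable limits on generic instances, but we have not proved this. Bernoulli rewards, and rules that tune $\beta$ online, also remain to be studied.

## A Outline

- Appendix B proves the approximation and recurrence lemmas.
- Appendix C proves the lower bounds on excursions.
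- Appendix D proves Theorem 3.
- Appendix E treats T3C and its smoothed version.

## B Approximation and Recurrence

### B.1 Proof of Lemma 1

**Step 1: Posterior odds.** By (2), $W_{n,k}/n\to\Gamma$ almost surely. Eventually $\mu_{n,1}>\mu_{n,k}$, and then Mills' ratio gives
$$\Pi_n(\theta_k>\theta_1)\sim\frac{e^{-W_{n,k}}}{\sqrt{4\pi n\Gamma}}.$$
This probability exceeds $a_{n,k}$ by at most $\sum_{l\ne1,k}\Pi_n(\theta_k\ge\theta_1,\ \theta_l\ge\theta_1)$.

The posterior correlation $r_n$ of $\theta_k-\theta_1$ and $\theta_l-\theta_1$ tends to
$$r=\sqrt{\frac{\omega_k\omega_l}{(\beta+\omega_k)(\beta+\omega_l)}}<1.$$
A Gaussian tail bound for the sum of the two standardized differences yields
$$\Pi_n(\theta_k\ge\theta_1,\ \theta_l\ge\theta_1)\le\exp\Big\{-\frac{(\sqrt{2W_{n,k}}+\sqrt{2W_{n,l}})^2}{4(1+r_n)}\Big\}=e^{-n(2\Gamma/(1+r)+o(1))}.$$
This is negligible, since $2/(1+r)>1$. Hence, almost surely,
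$$a_{n,k}\sim\frac{e^{-W_{n,k}}}{\sqrt{4\pi n\Gamma}}\qquad(k\in\mathcal S).\tag{11}$$
By (1), $\psi_{n,1}\to\beta$ and $\psi_{n,k}\sim(1-\beta)a_{n,k}/(1-a_{n,1})\sim\pi_k(X_n)$.

**Step 2: Increments.** The quantity $2W_{n,k}$ is the centered sum of squares of the pooled rewards of arms $1$ and $k$, minus their two separate centered sums of squares. Let $T=T_{n,1}+T_{n,k}$, and let $\bar\mu_{n,k}$ be the pooled mean. If $I_n=i\in\{1,k\}$, then
$$W_{n+1,k}-W_{n,k}=\frac{T}{2(T+1)}(Y_n-\bar\mu_{n,k})^2-\frac{T_{n,i}}{2(T_{n,i}+1)}(Y_n-\mu_{n,i})^2.$$
Otherwise the increment is $0$.

By (2), $\bar\mu_{n,k}\to\mu_1-u_k=\mu_k+v_k$. For each $i$, the increment is thus a quadratic polynomial in $\xi_n$ whose predictable coefficients converge to those of $-D(i,\cdot)_k$. This proves the first claim. Note that (11) and this step hold for any sampling rule satisfying (2).

**Step 3: Localization.** Choose $N$ and then $R$ so that
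$$\mathbb P\Big[\sup_{n\ge N}\varepsilon_n\le\varepsilon,\ \|X_N\|\le R\Big]\ge1-\eta.$$
If $\|X_N\|>R$, run the challenger chain from $0$. Otherwise follow TTTS until the first $n\ge N$ with $\varepsilon_n>\varepsilon$, and from that round on run the challenger chain from $X_n$ with fresh randomness. Since $\varepsilon_n$ is predictable, the result is an $\varepsilon$-perturbation. ∎

### B.2 Proof of Lemma 2

**Step 1: Drift.** By (3), the mean increment $F(x)$ of the challenger chain has coordinates $F_k(x)=-\Gamma-(\pi_k(x)-\omega_k)v_k^2/2$. Therefore
$$\langle y,F(x)\rangle=-\tfrac12\sum_{k\in\mathcal S}y_k(\pi_k(x)-\omega_k).\tag{12}$$
Let $x^*=\max_kx_k$. We have $(x^*-x_k)\pi_k(x)\le1$ and $\sum_k\omega_k(x^*-x_k)\ge c\|x\|$. Since $\sum_{k\in\mathcal S}(\pi_k-\omega_k)=0$, this gives
$$\langle x,F(x)\rangle\le C-c\|x\|.\tag{13}$$
We also have, for $x\neq0$,
$$\|x+\delta\|\le\|x\|+\frac{\langle x,\delta\rangle}{\|x\|}+\frac{\|\delta\|^2}{2\|x\|}.\tag{14}$$

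The mean increment of an $\varepsilon$-perturbation is $F(X_n)+O(\varepsilon)$. For small $\varepsilon$, (13) and (14) show that $\|X_n\|$ has conditional drift at most $-c$ outside a fixed ball. Its increments are bounded by $C(1+\xi_n^2)$. Using $e^z\le1+z+z^2e^{|z|}$, we find $\lambda>0$, $\rho<1$ and $C_0$ such that $U(x)=e^{\lambda\|x\|}$ satisfies
$$\mathbb E[U(X_{n+1})\mid\mathcal F_{n-1}]\le\rho U(X_n)+C_0.\tag{15}$$
Thus $\sup_n\mathbb EU(X_n)<\infty$, which gives tightness.

**Step 2: Waiting times.** On the ball $\{U\le2C_0/(1-\rho)\}$ we have $\psi_{t,j}\ge c_0>0$. Put $B=2C_0/c_0$. Then
$$\mathbb E[(U(X_{t+1})+B)\mathbb 1\{I_t\ne j\}\mid\mathcal F_{t-1}]\le\rho U(X_t)+C_0+B(1-\psi_{t,j}).$$
The right side is at most $\rho U(X_t)+B(1-c_0/2)$ on the ball, and at most $\frac{1+\rho}2U(X_t)+B$ outside it. Since $U\ge1$, it is always at most $\rho'(U(X_t)+B)$ for some $\rho'<1$. Iterating over $m$ rounds proves the bound.

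**Step 3: Ergodicity.** Fix a ball and a compact set of starting points. Consider the event that the chain pulls $2,\dots,K$ in this order, with all noises in a large fixed interval. The selection probabilities along such paths are bounded below, and each coordinate receives its own Gaussian increment. Hence $\mathsf P^{K-1}(x,\cdot)$ dominates a fixed multiple of Lebesgue measure on the ball, uniformly over the compact set.

Harris' theorem states that a drift inequality (15), together with such a minorization on every sublevel set of $U$, gives a unique invariant law $\nu$ with
$$\|\mathsf P^m(x,\cdot)-\nu\|_{\rm TV}\le CU(x)e^{-cm}$$
(Meyn and Tweedie, 2009, Theorem 15.0.1). As the ball was arbitrary, $\nu$ has full support. ∎

## C Lower Bounds on Excursions

### C.1 Proof of Lemma 5

We use an exponential change of measure, as in classical ruin theory. By Definition 2, there is $\alpha$ with $0<|\alpha|<\kappa$ and $G_k(\alpha)>1$ for all $k\in\mathcal S_j$. Also $G_j(\alpha)>1$, since $m_j(\alpha)\ge1\ge m_k(\alpha)$.

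Let $Z_t=\log V_\alpha(X_t)$ and $\zeta_t=Z_{t+1}-Z_t$. Note that
$$Z_t\le|\alpha|\log\big(1/q_j(X_t)\big).\tag{16}$$
By (4) and (9), for $\varepsilon$ small there is $c_1>0$ with $\Lambda_t:=\mathbb E[e^{\zeta_t}\mid\mathcal F_{t-1}]\ge e^{c_1}$. We also take $e^\varepsilon(1-\beta)\le1$, so that $\psi_{t,j}\le q_j(X_t)$.

Condition on $\mathcal F_{n-1}$, with $\|X_n\|\le R$. Put $m=\lceil2y/c_1\rceil$, and let $\widetilde{\mathbb P}$ have density $\prod_{t=n}^{n+m-1}e^{\zeta_t}/\Lambda_t$ with respect to $\mathbb P$. Convexity of $z\log z$ and (8) give, for small $\varepsilon$,
$$\widetilde{\mathbb E}[\zeta_t\mid\mathcal F_{t-1}]\ge\log\Lambda_t\ge c_1,\qquad\widetilde{\mathbb E}\big[\|X_{t+1}-X_t\|^2\mid\mathcal F_{t-1}\big]\le C.$$
By Chebyshev's inequality and a union bound, for large $y$ the following holds with $\widetilde{\mathbb P}$-probability at least $1/2$: we have $Z_{n+m}\ge y$, and all $m$ increments have norm at most $C\sqrt y$.

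Let $\tau=\inf\{t\ge n:q_j(X_t)\le e^{-y}\}$. For large $y$ we have $\tau>n$. By (16) and the Lipschitz continuity of $\log q_j$, the event
$$\mathcal E=\{\tau\le n+m,\ \ q_j(X_\tau)\ge e^{-y-C\sqrt y}\}$$
has $\widetilde{\mathbb P}$-probability at least $1/2$.

The event $\mathcal E\cap\{\tau=t\}$ belongs to $\mathcal F_{t-1}$. On it, the density of $\widetilde{\mathbb P}$ restricted to $\mathcal F_{t-1}$ is at most $e^{Z_t-Z_n}$. By (16),
$$\mathbb P[\mathcal E\mid\mathcal F_{n-1}]\ge c_R\,e^{-|\alpha|(y+C\sqrt y)}.$$
On $\mathcal E$, arm $j$ is pulled in round $\tau$ with conditional probability at least $ce^{-y-C\sqrt y}$. Since $|\alpha|<\kappa$, both claims follow for large $y$, with $L=3/c_1$. ∎

### C.2 Proof of Lemma 6

By Lemma 1 it suffices to treat a perturbation. For the first claim, choose $\kappa\in(\kappa_j,1)$ with $d:=\gamma\kappa<1$. For the second, choose it with $d:=\gamma(1+\kappa)<1$.

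Set $y=\gamma\log n$, and place at least $cn/\log n$ disjoint blocks of $\lceil Ly\rceil+1$ rounds in $[n/3,2n/3]$. Given $\eta>0$, tightness and Markov's inequality provide $R$ such that, with probability at least $1-\eta$, at least half of the blocks start with $\|X_t\|\le R$.

By Lemma 5, each such block contains a suitable round with conditional probability at least $n^{-d}$. The probability that no block does is therefore at most $\eta+\exp\{-cn^{1-d}/\log n\}$. Let $n\to\infty$, then $\eta\to0$. ∎

## D Proof of Theorem 3

For the arm $i$ under study, put $w_t=\mathbb 1\{I_t=i\}/\psi_{t,i}$ and $d_t=\mu_i-b_t$. Then
$$M_n=n(\widehat\mu_{n,i}-\mu_i)=\sum_{t\le n}\big(w_t\xi_t+(w_t-1)d_t\big)$$
is a martingale. The sequence $d_t$ converges almost surely, and for $p\ge1$,
$$\mathbb E\big[|M_t-M_{t-1}|^p\mid\mathcal F_{t-1}\big]\le C(1+|d_t|^p)\,\psi_{t,i}^{1-p}.\tag{17}$$

### D.1 The best and the worst arm

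For some $\kappa>1$, the averages $n^{-1}\sum_{t\le n}\psi_{t,i}^{-\kappa}$ are tight. For $i=K$ this follows from Lemmas 1 and 4, and for $i=1$ from $\psi_{t,1}\to\beta$. Truncating $1/\psi_{t,i}$ and applying Theorem 1, we get $n^{-1}\sum_{t\le n}1/\psi_{t,i}\to s_i^2$ in probability.

The conditional variance of $M_t-M_{t-1}$ is $1/\psi_{t,i}+d_t^2(1/\psi_{t,i}-1)$. Its average therefore converges in probability to the stated variance. Inequality (17) with $p=1+\kappa>2$ gives the conditional Lindeberg condition.

These are the two conditions of the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). To ensure square integrability, stop predictably before the accumulated conditional variance exceeds $2n$ times the limiting variance. This changes $M_n$ with probability tending to zero. ∎

### D.2 Intermediate arms

We must show that $\log|M_n|/\log n\to1/(1+\kappa_j)$ in probability.

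**Step 1: Upper bound.** Let $0<\kappa<\kappa_j$, $p=1+\kappa$ and $\eta>0$. By Lemmas 1 and 4, $\sum_tt^{-1-\eta}\psi_{t,j}^{-\kappa}<\infty$ almost surely.

Chow's strong law states that, for $p\in[1,2]$ and $c_n\uparrow\infty$, we have $M_n/c_n\to0$ almost surely on the event
$$\sum_tc_t^{-p}\,\mathbb E\big[|M_t-M_{t-1}|^p\mid\mathcal F_{t-1}\big]<\infty$$
(Hall and Heyde, 1980, Theorem 2.18). By (17), $M_n=o(n^{(1+\eta)/(1+\kappa)})$ almost surely.

For the lower bound, Lemma 6 provides one very large weight. The corresponding reward affects later decisions, so we must rule out cancellation by later terms. We do this by slightly perturbing the trajectory, in the spirit of Chatterjee (2019), while preserving the sum of the rewards of arm $j$.

**Step 2: A good event.** Fix $0<\gamma<1/(1+\kappa_j)$ and let $\ell=\lceil\log^2n\rceil$. Let $\tau$ be the first $t\ge n/3$ with $w_t\ge n^\gamma$, and let $\tau'$ be the next round in which arm $j$ is pulled. Let $\mathcal G$ be the event that:

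1. $\tau\le2n/3$ and $\tau'-\tau\le\ell$;
2. $w_{\tau'}\le\ell^2$;
3. $|\xi_t|\le\ell$ for all $t\le n$;
4. for all $t\in[n/3,n]$, we have $T_{t,j}\ge\omega_jn/4$, $\min_ia_{t,i}\ge e^{-2\Gamma n}$ and $|d_t|\le|\mu_j|+1$.

Then $\mathbb P[\mathcal G]\to1$. Item 1 follows from Lemmas 1, 2 and 6. For item 2, the probability that arm $j$ is pulled with $\psi_{t,j}<\ell^{-2}$ during the $\ell$ rounds after $\tau$ is at most $1/\ell$. Item 3 is a union bound. Item 4 follows from (2) and (11).

**Step 3: Moving two rewards.** A trajectory $\mathbf z$ consists of the initial rewards and $(I_t,\xi_t)_{t\le n}$. With respect to the product of counting and Lebesgue measures, its density $f(\mathbf z)$ is the density of the initial rewards times
$$\prod_{t\le n}\psi_{t,I_t}\,\phi(\xi_t),$$
where $\phi$ is the standard normal density.

On $\{\tau'\le n\}$, let $\Phi_s$ add $s$ to $\xi_\tau$ and subtract $s$ from $\xi_{\tau'}$, keeping all other coordinates fixed, including the arms. This does not change $\tau$ or $\tau'$. So $\Phi_s$ preserves the reference measure, and $\Phi_s\Phi_{s'}=\Phi_{s+s'}$.

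The posterior changes only in rounds $\tau<t\le\tau'$. In those rounds its density is multiplied by $\exp\{s\chi-s^2/(2T_{t,j})\}$, where $\chi=\theta_j-\mu_{t,j}$. For $\mathbf z\in\mathcal G$, Jensen's inequality and item 4 give
$$\mathbb E_{\Pi_t}\big[e^{|\chi|}\mid\Theta_i\big]^n\le\frac{2e^{n^2/(2T_{t,j})}}{a_{t,i}}\le e^{Cn}.$$
By Jensen's inequality again, for $|s|\le1$ each $a_{t,i}$ is multiplied by a factor between $e^{-C|s|}$ and $e^{C|s|}$. The same holds for $1-a_{t,i}=\sum_{k\ne i}a_{t,k}$, and hence for $\psi_{t,i}$ by (1). With items 1 and 3,
$$f(\Phi_s\mathbf z)\ge e^{-C\ell|s|}f(\mathbf z).\tag{18}$$

Now consider $M_n$. The term of round $\tau$ changes by $w_\tau s$. Each term strictly between $\tau$ and $\tau'$ equals $-d_t$ and changes by at most $|s|$. The term of round $\tau'$ changes by at most $C\ell^3|s|$, by items 2 to 4. No other term changes. For large $n$, $\mathbf z\in\mathcal G$ and $|s|\le1$, we therefore have
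$$|M_n(\Phi_s\mathbf z)-M_n(\mathbf z)|\ge n^\gamma|s|/2.\tag{19}$$

**Step 4: Conclusion.** Let $\mathcal B=\mathcal G\cap\{|M_n|<n^\gamma/(4\ell^2)\}$. The sets $\Phi_{r/\ell^2}(\mathcal B)$, $r=1,\dots,\ell$, are disjoint. Otherwise two points of $\mathcal B$ would be related by $\Phi_s$ with $\ell^{-2}\le|s|\le1$, which contradicts (19).

By (18), each of these sets has probability at least $e^{-C}\mathbb P[\mathcal B]$. Hence $\mathbb P[\mathcal B]\le e^C/\ell\to0$. So $|M_n|\ge n^\gamma/(4\ell^2)$ with probability tending to one, for every $\gamma<1/(1+\kappa_j)$. ∎

## E T3C and Its Smoothed Version

### E.1 Proof of Proposition 1

By (2) and (11), $\sum_n(1-a_{n,1})<\infty$ almost surely. Eventually $W_n(1,k)=W_{n,k}$ for all $k\in\mathcal S$. These costs are almost surely distinct, since a tie is a null event for each of the countably many vectors of pull counts.

Let $C_n$ be the minimizer of $W_{n,k}$. For large $n$,
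$$|\psi_{n,j}-(1-\beta)\mathbb 1\{C_n=j\}|\le1-a_{n,1}.$$
By the conditional Borel–Cantelli lemma, only finitely many rounds have $I_n=j\ne C_n$. The weights attached to the successive pulls of arm $j$ therefore tend to $1/(1-\beta)$. The strong law of large numbers and (2) give the limit $\mu_j\omega_j/(1-\beta)$. Finally, $\omega_j<1-\beta$ because $K\ge3$. ∎

### E.2 Proof of Proposition 2

**Step 1: The allocation converges.** This step follows Russo (2016) and Shang et al. (2020). If an arm $i$ were pulled finitely often, then $\liminf a_{n,i}>0$. Since $\psi_{n,i}\ge\beta a_{n,i}$, this contradicts the conditional Borel–Cantelli lemma. Hence $\mu_{n,i}\to\mu_i$ for all $i$, $a_{n,1}\to1$, $\psi_{n,1}\to\beta$ and $T_{n,1}/n\to\beta$.

Fix $\eta>0$ and $j\in\mathcal S$. If $n$ is large and $T_{n,j}/n\ge\omega_j+\eta$, then some $k\in\mathcal S$ has $T_{n,k}/n\le\omega_k$. It follows that $W_{n,j}-W_{n,k}\ge cn$, so
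$$\psi_{n,j}\le1-a_{n,1}+e^{-cn^{1/3}}.$$
This bound tends to $0$, so only $o(n)$ pulls of arm $j$ occur in such rounds. Thus $\limsup T_{n,j}/n\le\omega_j+\eta$. As the proportions sum to one in the limit, (2) holds. Then (11) gives the posterior exponent $\Gamma$.

**Step 2: The selection probabilities converge.** We use a standard stochastic approximation argument. Put $\gamma_n=n^{-2/3}$, $z^\star=(\log\omega_k)_{k\in\mathcal S}$ and $z_n=\gamma_nX_n-z^\star$. Then $\psi_n=\pi(z^\star+z_n)+o(1)$.

Let $\rho_n=\gamma_{n+1}/\gamma_n$, so that $0<1-\rho_n=o(\gamma_n)$. By Step 2 of Appendix B.1,
$$z_{n+1}=\rho_nz_n+\gamma_{n+1}\big(F(z^\star+z_n)+\zeta_n+o(1)\big),$$
where the $\zeta_n$ are martingale differences with almost surely bounded conditional variances. Since $\sum\gamma_n^2<\infty$, the tails $S_n=\sum_{t\ge n}\gamma_{t+1}\zeta_t$ exist and tend to $0$. As $F$ is bounded and Lipschitz, $\tilde z_n=z_n+S_n$ satisfies
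$$\tilde z_{n+1}=\rho_n\tilde z_n+\gamma_{n+1}\big(F(z^\star+\tilde z_n)+o(1)\big).$$

By (12), writing $\pi=\pi(z^\star+z)$,
$$\langle z,F(z^\star+z)\rangle=-\tfrac12\sum_{k\in\mathcal S}(\pi_k-\omega_k)\log(\pi_k/\omega_k)<0\qquad(z\ne0).$$
By continuity and (13), this is at most $-c_\eta\|z\|$ on $\{\|z\|\ge\eta\}$. For large $n$, (14) then gives
$$\|\tilde z_{n+1}\|\le\|\tilde z_n\|-c_\eta\gamma_{n+1}/2\qquad\text{whenever }\|\tilde z_n\|\ge\eta.$$
In every round, $\|\tilde z_n\|$ increases by at most $O(\gamma_n)$. Since $\sum\gamma_n=\infty$ and $\gamma_n\to0$, we get $\limsup\|\tilde z_n\|\le\eta$ for every $\eta>0$. Hence $z_n\to0$ and $\psi_n\to\omega$ almost surely.

The argument of Appendix D.1 now applies to every arm, with $s_i^2=1/\omega_i$. ∎
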